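# ON COORDINATEWISE AND JOINT POLYHEDRAL APPROXIMATIONS OF THE SECOND-ORDER CONE

Claude

*Autonomous unpublished manuscript*

Ben-Tal and Nemirovski showed that the constraint $\|y\|_2\le t$, $y\in\mathbf R^k$, can be replaced, with relative error $\epsilon\in(0,1]$, by a linear system of size $O(1)k\ln(2/\epsilon)$. We strengthen this result in two ways.

(i) Within the same size bound, the error can be spread over the coordinates: every solution of the system becomes feasible after each $y_i$ is changed by at most $\epsilon k^{\epsilon-1/2}t$. For fixed $\alpha\in(0,\frac12)$, a coordinatewise error $k^{\alpha-1/2}t$ therefore costs $O(k)$, whereas the original construction needs order $k\ln k$. The exponent $\frac12$ is best possible.

(ii) Different constraints can share their approximations. Consider $m\ge2$ conic constraints with at most $k$ rows each, imposed on a polytope in $\mathbf R^n$. For almost every right-hand side, the coefficient of $\ln(2/\epsilon)$ drops from $O(mk)$ to $O(k\min\{m,n^2\ln m\})$, at the price of an additive term that depends on the data but not on $\epsilon$.

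**1. Introduction.** The conic quadratic problem

$$\text{(CQP)}\qquad \min_{x\in\mathbf R^n}\{f^Tx \mid Ax\ge b,\ \|A_\ell x-b_\ell\|_2\le c_\ell^Tx-d_\ell,\ \ell=1,\dots,m\}$$

can be passed to a linear programming solver once its cones are replaced by projections of polyhedral cones. We study how large the resulting program must be.

Let $\mathbf L^k=\{(y,t)\in\mathbf R^k\times\mathbf R\mid\|y\|_2\le t\}$. Consider a homogeneous linear system $\Pi(y,t,u)\ge0$ such that every point of $\mathbf L^k$ extends to a solution. Its *size* is the number of inequalities plus $\dim u$. We say that the system

- is a *polyhedral $\epsilon$-approximation* if every solution satisfies $\|y\|_2\le(1+\epsilon)t$;
- has *tolerance* $\delta$ if for every solution there is $y'$ with $\|y'\|_2\le t$ and $\|y-y'\|_\infty\le\delta t$.

We use two results of Ben-Tal and Nemirovski (2001, Theorem 1.1 and Proposition 3.1). Throughout, $O(1)$ stands for a positive absolute constant.

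**(A)** For every $k$ and $\epsilon\in(0,1]$, $\mathbf L^k$ has a polyhedral $\epsilon$-approximation of size at most $O(1)k\ln(2/\epsilon)$.

**(B)** For $k\ge2$ and $\epsilon\le\frac12$, every such approximation has at least $O(1)k\ln(1/\epsilon)$ inequalities.

The proof of (A) splits $\mathbf L^k$ into a binary "tower" of copies of $\mathbf L^2$ and approximates each copy by repeated reflections. Glineur (2000) reduced the constants, Kaibel and Pashkovich (2011) developed the reflections into a general method, and Kocuk (2021) obtained rational coefficients. Vielma et al. (2017) replaced the tower by a separable formulation. In these treatments, each copy of $\mathbf L^2$ receives an approximation of its own.

By (B), the order of the size in (A) is final. The guarantee obtained at that size need not be. We have

$$\text{tolerance }\epsilon/\sqrt k\ \Longrightarrow\ \epsilon\text{-approximation}\ \Longrightarrow\ \text{tolerance }\epsilon, \tag{1}$$

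and a tower with tolerance $\delta$ has size of order at least $k\ln(1/\delta)$ (Proposition 3.1). Moreover, (B) does not say that $m$ constraints on few variables cost $m$ times as much as one. Both observations lead to the same question:

*Can many small cones share a few accurate approximations?*

Our first answer contains (A) and needs no additional assumption.

**THEOREM 1.1.** *For every $k\ge2$ and $\epsilon\in(0,1]$, $\mathbf L^k$ has a polyhedral $\epsilon$-approximation of size at most $O(1)k\ln(2/\epsilon)$ that also has tolerance $\epsilon k^{\epsilon-1/2}$.*

Let $\sigma(k,\delta)$ be the least size of a system with tolerance $\delta$.

**COROLLARY 1.2.** *For $k\ge3$ and $\alpha,\epsilon\in(0,\frac12]$,*

$$\sigma(k,k^{\alpha-1/2})\le O(1)k\ln\frac2\alpha,\qquad O(1)k\ln\frac1\epsilon\le\sigma\Big(k,\frac\epsilon{\sqrt k}\Big)\le O(1)k\Big(\ln\frac1\epsilon+\ln\ln k\Big).$$

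For the upper bounds, apply Theorem 1.1 with accuracies $\alpha$ and $\epsilon/(2\ln k)$. The lower bound follows from (1) and (B). In particular, the order of $\sigma(k,\epsilon/\sqrt k)$ is determined for all $\epsilon\le\min\{\frac12,1/\ln k\}$. The orders of size compare as follows.

| Tolerance | Tower | Theorem 1.1 | Lower bound |
|---|---|---|---|
| $k^{-0.49}$ | $k\ln k$ | $k$ | $k$ |
| $k^{-1/2}$ | $k\ln k$ | $k\ln\ln k$ | $k$ |
| $k^{-1/2}/\ln k$ | $k\ln k$ | $k\ln\ln k$ | $k\ln\ln k$ |
| $k^{-0.51}$ | $k\ln k$ | $k\ln k$ | $k\ln k$ |

EXAMPLE: ELLIPSOIDAL UNCERTAINTY. A system with tolerance $\delta$ describes, at $t=1$, a polytope whose support function lies between $\|v\|_2$ and $\|v\|_2+\delta\|v\|_1$. Thus one uncertainty set of size $O(k)$ reproduces the safety term $\|v\|_2$ of a robust linear constraint within relative error $k^{-0.49}\sqrt s$, for every $v$ with $s$ nonzero entries.

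Our second answer concerns several cones. Call a tuple $(y_\ell,t_\ell)_{\ell\le m}\in(\mathbf L^k)^m$ *$(r,\gamma)$-regular* if

$$t_\ell-\|y_\ell\|_2\ge\gamma\max_i t_i$$

for all but at most $r$ indices $\ell$.

**THEOREM 1.3.** *Let $k,m\ge2$, $1\le r\le m$ and $\gamma,\epsilon\in(0,1]$. There is a homogeneous linear system of size at most*

$$O(1)\Big[mk\ln\frac{2r}\gamma+k\min\{m,r^2\ln m\}\ln\frac2\epsilon\Big] \tag{2}$$

*such that every $(r,\gamma)$-regular tuple extends to a solution, and every solution satisfies $\|y_\ell\|_2\le(1+\epsilon)t_\ell$ for all $\ell$.*

Write (CQP$_\epsilon$) for (CQP) with each $c_\ell^Tx-d_\ell$ multiplied by $1+\epsilon$.

**COROLLARY 1.4.** *Suppose that $\{x\mid Ax\ge b\}$ is bounded, $m\ge2$, and each $A_\ell$ has at most $k$ rows. For Lebesgue-almost every $(d_1,\dots,d_m)$ there is a constant $C$, depending on the data, with the following property. For every $\epsilon\in(0,1]$, some linear system of size at most*

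$$C+O(1)k\min\{m,n^2\ln m\}\ln\frac2\epsilon$$

*projects onto a set between the feasible sets of* (CQP) *and* (CQP$_\epsilon$).

Several ingredients are borrowed. Theorem 1.1 starts from the separable formulation and from the disjunctive formulation of Balas (1998). Testing sums over random groups is the idea of the count-min sketch (Cormode and Muthukrishnan 2005) and of expander-based sparse recovery (Berinde et al. 2008). Lemma 2.2 is an expansion argument of the kind used by Buhrman et al. (2002). Theorem 1.3 uses the superimposed codes of Kautz and Singleton (1964). We know of no earlier use of these grouping devices to approximate $\mathbf L^k$.

Section 2 contains the constructions, §3 the lower bounds, and §4 the remaining gaps.

**2. The constructions.** For Theorem 1.1, we sort the coordinates of $y$ by magnitude. Small values are tested one at a time. A unit vector has few large coordinates, so large values can be tested in groups.

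**Arcs of the parabola.** For $z=(a,b,c)\in\mathbf R^3$, put

$$z[x]=c-2bx+ax^2.$$

The point $P(w)=(1,w,w^2)$ satisfies $P(w)[x]=(x-w)^2$. For $0\le\lambda<M$, let $T(\lambda,M)$ be the cone generated by

$$P(\lambda),\qquad Q=\big(1,\tfrac{\lambda+M}2,\lambda M\big),\qquad P(M).$$

It contains $P(w)$ for all $w\in[\lambda,M]$, because

$$P((1-\tau)\lambda+\tau M)=(1-\tau)^2P(\lambda)+2\tau(1-\tau)Q+\tau^2P(M).$$

Since $Q[x]=(x-\lambda)(x-M)$, inspection of the generators shows that every $z\in T(\lambda,M)$ has $a\ge0$ and

$$\begin{aligned}
&\text{(a)}\quad z[x]\ge0 &&\text{for }x\notin(\lambda,M),\\
&\text{(b)}\quad |z[x]|\le M^2a &&\text{for }0\le x\le M,\\
&\text{(c)}\quad z[x]\ge\lambda^2a/4 &&\text{for }0\le x\le\lambda/2.
\end{aligned} \tag{3}$$

**LEMMA 2.1.** *For $\eta\in(0,1]$ there is a homogeneous linear system in $z$ and extra variables, called the $(M,\eta)$-test, of size at most $O(1)\ln(2/\eta)$, with the following properties. Every nonnegative combination of points $P(w)$ passes the test, that is, extends to a solution. If $z\in T(\lambda,M)$ passes it, then $z[x]\ge-\eta M^2a$ for $0\le x\le M$.*

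PROOF. Put $g=(2Mb,\,c-M^2a)$ and $h=c+M^2a$. Require $(g,h)$ to satisfy the $\eta/2$-approximation of $\mathbf L^2$ given by (A). For $z=P(w)$ we have $\|g\|_2=h$, which gives the first property.

For the second, let $\xi=x/M\in[0,1]$. By the Cauchy–Schwarz inequality,

$$z[x]=\frac{1+\xi^2}2h-\xi g_1+\frac{1-\xi^2}2g_2\ge\frac{1+\xi^2}2(h-\|g\|_2)\ge-\frac\eta2h.$$

Finally, $h\le2M^2a$ by (3b) at $x=0$. □

**Pools.** The groups to be tested come from the next lemma.

**LEMMA 2.2.** *Let $1\le s\le k/2$ and $\theta,\eta\in(0,\frac14]$. There are an integer $\Delta\ge1$ and an indexed family of at most $O(1)s\theta^{-2}\eta^{-1}\ln(k/s)$ subsets of $\{1,\dots,k\}$, called pools, with the following properties. Every index lies in exactly $\Delta$ pools. Every set $H$ with $|H|\le s$ is contained in a set $S$ with $|S|\le2|H|$ such that*

(a) *each $i\notin S$ lies in at most $\theta\Delta$ pools that meet $S$;*

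(b) *all but at most $\eta|S|$ indices $i\in S$ lie in at least $\Delta/2$ pools that contain no other element of $S$.*

PROOF. Put $\Delta=\lceil8\ln(k/s)/(\theta\eta)\rceil$ and $B=\lceil4e^2s/\theta\rceil$. Take $\Delta$ independent uniformly random maps $\{1,\dots,k\}\to\{1,\dots,B\}$, and let the pools be their $\Delta B$ fibers. Call $i\in S$ *crowded in $S$* if more than $\theta\Delta$ of its pools contain another element of $S$. We claim that, with positive probability,

$$\text{every $S$ with $|S|\le2s$ has at most $\eta|S|$ crowded elements.} \tag{4}$$

Fix $X\subseteq S$ with $|S|=\nu\le2s$ and $|X|>\eta\nu$. For each map, reveal its values on $S\setminus X$, and then its values on $X$ one at a time. Call a value on $X$ a *repeat* if the same map has already shown it. Each of these $\Delta|X|$ values is a repeat with conditional probability at most $\nu/B$.

In a fiber containing at least two elements of $S$, at least half of the elements of $X$ give repeats. So if all of $X$ is crowded, there are at least

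$$h=\lceil\theta\Delta|X|/2\rceil\ge4\nu\ln(k/s)$$

repeats. The probability of this is at most

$$\binom{\Delta|X|}h\Big(\frac\nu B\Big)^h\le\Big(\frac{2e\nu}{\theta B}\Big)^h\le\Big(\frac\nu{2es}\Big)^h\le\Big[\frac\nu{2s}\Big(\frac sk\Big)^4\Big]^\nu.$$

There are at most $(2ek/\nu)^\nu$ pairs $(S,X)$ with $|S|=\nu$. Hence (4) fails with probability at most $\sum_{\nu\ge1}(e/8)^\nu<1$.

Fix maps satisfying (4). If $H$ is empty, take $S$ empty. Otherwise start with $S=H$ and add indices violating (a), one at a time. Every added index is crowded and stays so. If $|S|$ reached $2|H|$, half of $S$ would be crowded, contrary to (4). So the process stops earlier, and (a) holds. Property (b) follows from (4). □

**The system.** Given $k$ and $\epsilon$, put $\delta=\epsilon k^{\epsilon-1/2}$ and

$$\mu_1=(8/\epsilon)^4k^\epsilon,\qquad \mu_{j+1}=\mu_j^{13/12},$$

$$\lambda_{-1}=0,\qquad\lambda_0=\delta,\qquad\lambda_j=\mu_j/\sqrt k\quad(j\ge1).$$

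Let $J\ge0$ be the least integer with $\lambda_{J+1}\ge1$. Since $\mu_1\ge k^\epsilon$ and $\mu_1\ge2^{12}$,

$$J\le O(1)\ln(2/\epsilon),\qquad\lambda_{j+1}\ge2\lambda_j\quad(j\ge1). \tag{5}$$

For $1\le j\le J$, take the *pools of level $j$* from Lemma 2.2 with

$$s_j=\frac4{\lambda_j^2},\qquad\theta_j=\frac{\lambda_j^2}{16\lambda_{j+1}^2},\qquad\eta_j=\frac{\delta\lambda_j}{12\lambda_{j+1}^2}. \tag{6}$$

These values are admissible because $\delta<\lambda_j<1$ and $s_j=4k/\mu_j^2$.

Introduce variables $z_{ij}=(a_{ij},b_{ij},c_{ij})$ for $1\le i\le k$ and $-1\le j\le J$, and impose

$$\begin{aligned}
&\text{(a)}\quad z_{ij}\in T(\lambda_j,\lambda_{j+1});\\
&\text{(b)}\quad \sum_ja_{ij}=t,\qquad |y_i|\le\sum_jb_{ij},\qquad\sum_{i,j}c_{ij}\le t;\\
&\text{(c)}\quad z_{i0}\text{ passes the }(\lambda_1,\delta^2/\lambda_1^2)\text{-test};\\
&\text{(d)}\quad \sum_{i\in N}z_{ij}\text{ passes the }(\lambda_{j+1},\eta_j)\text{-test, for each pool $N$ of level }j\ge1.
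\end{aligned} \tag{7}$$

The next proposition shows that the pooled tests lose little in total, although they may miss individual coordinates.

**PROPOSITION 2.3.** *Consider a solution of* (7) *with $t=1$, and a vector $v\ge0$ with $\|v\|_2=1$. For $1\le j\le J$, let $H_j=\{i\mid v_i>\lambda_j/2\}$. Then*

$$\sum_iz_{ij}[v_i]\ge-\tfrac14\delta\lambda_j|H_j|.$$

PROOF. Drop the index $j$ and write $M=\lambda_{j+1}$. We have $0\le a_i\le1$ and $|H|\le s$. Take $S\supseteq H$ from Lemma 2.2. Call a pool *private to $i$* if its intersection with $S$ is $\{i\}$. Let $G\subseteq H$ consist of the indices that have $v_i\in(\lambda,M)$ and at least $\Delta/2$ private pools.

Let $i\in G$, and let $N$ be private to $i$. By Lemma 2.1,

$$\sum_{i'\in N}z_{i'}[v_i]\ge-\eta M^2\sum_{i'\in N}a_{i'}.$$

Applying (3b) to the terms with $i'\ne i$ gives

$$z_i[v_i]\ge-\eta M^2-2M^2\sum_{i'\in N\setminus S}a_{i'}.$$

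Average this over the pools private to $i$, and sum over $i\in G$. A pool is private to at most one index, and each $i'\notin S$ lies in at most $\theta\Delta$ private pools. Hence

$$\sum_{i\in G}z_i[v_i]\ge-\eta M^2|H|-4\theta M^2\sum_{i\notin S}a_i. \tag{8}$$

For $i\notin S$ we have $v_i\le\lambda/2$. So (3c) and (6) give

$$\sum_{i\notin S}z_i[v_i]\ge\frac{\lambda^2}4\sum_{i\notin S}a_i=4\theta M^2\sum_{i\notin S}a_i. \tag{9}$$

At most $\eta|S|\le2\eta|H|$ indices in $S\setminus G$ have $v_i\in(\lambda,M)$. By (3a) and (3b),

$$\sum_{i\in S\setminus G}z_i[v_i]\ge-2\eta M^2|H|. \tag{10}$$

Adding (8)–(10) yields the lower bound $-3\eta M^2|H|=-\delta\lambda|H|/4$. □

PROOF OF THEOREM 1.1. *Points of $\mathbf L^k$ extend.* By homogeneity, let $t=1$ and $\|y\|_2\le1$. For each $i$, choose one $j$ with $|y_i|\in[\lambda_j,\lambda_{j+1}]$. Set $z_{ij}=P(|y_i|)$, and set the other vectors with first index $i$ to zero. All constraints of (7) hold.

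*Tolerance.* Consider a solution with $t=1$ and a unit vector $v\ge0$. For $j\in\{-1,0\}$ we have

$$z_{ij}[v_i]\ge-\delta v_ia_{ij}.$$

For $j=-1$ this holds on the generators of $T(0,\delta)$. For $j=0$ it follows from (3a) if $v_i\notin(\delta,\lambda_1)$. Otherwise (7c) gives $z_{i0}[v_i]\ge-\delta^2a_{i0}\ge-\delta v_ia_{i0}$. These two levels thus contribute at least $-\delta\|v\|_1$ to $\sum_{i,j}z_{ij}[v_i]$.

By (5),

$$\sum_{j=1}^J\lambda_j|H_j|\le\sum_i\ \sum_{j\ge1:\ \lambda_j<2v_i}\lambda_j\le4\|v\|_1.$$

So, by Proposition 2.3, the other levels also contribute at least $-\delta\|v\|_1$. Using (7b), we obtain

$$-2\delta\|v\|_1\le\sum_{i,j}z_{ij}[v_i]\le2-2\sum_iv_i|y_i|.$$

It follows that $v^Ty\le\|v\|_2+\delta\|v\|_1$ for every $v\in\mathbf R^k$. The right-hand side is the support function of the sum of the unit ball and the cube $[-\delta,\delta]^k$. Therefore $y$ belongs to this sum.

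Homogeneity covers all $t>0$. The system forces $t\ge0$, and $t=0$ forces all $z_{ij}=0$ and $y=0$. Thus (7) has tolerance $\delta$.

*Size.* By (5) and the identity $\lambda_1/\delta=8^4\epsilon^{-5}$, parts (a)–(c) of (7) have size at most $O(1)k\ln(2/\epsilon)$. For part (d), use $\delta\ge\epsilon/\sqrt k$ and $1/\epsilon\le\mu_j^{1/4}$ to get

$$s_j=4k\mu_j^{-2},\qquad\theta_j^{-2}=256\mu_j^{1/3},\qquad\eta_j^{-1}\le12\mu_j^{17/12}.$$

Level $j$ therefore has at most $O(1)k\mu_j^{-1/4}\ln\mu_j$ pools, each with a test of size at most $O(1)\ln\mu_j$. Since $\mu_{j+1}\ge2\mu_j$, part (d) has total size at most

$$O(1)k\sum_{j\ge1}\mu_j^{-1/4}\ln^2\mu_j\le O(1)k.$$

Finally, append the system from (A), with its own extra variables, to obtain the Euclidean guarantee as well. □

**Several cones.** Here we first reflect each vector into a narrow cone around the first basis vector $\mathbf e$. On that cone the norm is nearly linear, so constraints that share an approximation disturb one another only slightly.

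**LEMMA 2.4.** *Let $k\ge2$ be a power of two and $\beta\in(0,1]$. There is a homogeneous linear system in $y,w\in\mathbf R^k$ and extra variables, of size at most $O(1)k\ln(2/\beta)$, with the following properties. Every $y$ extends to a solution with $\|w\|_2=\|y\|_2$. Every solution satisfies $\|y\|_2\le\|w\|_2$ and $w=\|w\|_2v$ for some unit vector $v$ with $\|v-\mathbf e\|_2\le\beta$.*

PROOF. Ben-Tal and Nemirovski (2001, system (8) and the proof of Proposition 2.1) give, for each $\nu\ge1$, a system of size $O(1)\nu$ with inputs $x_1,x_2$ and outputs $\xi,\eta$. Its solutions satisfy

$$x_1^2+x_2^2\le\xi^2+\eta^2,\qquad0\le\eta\le\xi\tan(\pi/2^{\nu+1}),$$

and every input extends to a solution with equality in the first relation.

Arrange these blocks in their tower. Generation $1$ takes the coordinates of $y$ in pairs, and generation $i+1$ takes the outputs $\xi$ of generation $i$ in pairs. In generation $i$, choose $\nu_i\le O(1)(i+\ln(2/\beta))$ so that

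$$\kappa_i:=\tan^2(\pi/2^{\nu_i+1})\le2^{-i}\beta^2/3.$$

The total size is at most $O(1)\sum_ik2^{-i}\nu_i\le O(1)k\ln(2/\beta)$.

Let $w$ consist of the last output $\xi$, followed by all $k-1$ outputs $\eta$. Summing over the blocks gives $\|y\|_2\le\|w\|_2$, and equality is attainable.

Let $E_i$ be the sum of $\xi^2$ over generation $i$. Then $E_{i-1}\le(1+\kappa_i)E_i$ for $i\ge2$, so every $E_i\le e^{1/3}w_1^2$. Hence the sum of all $\eta^2$ is at most $\sum_i\kappa_iE_i\le\beta^2w_1^2$. As $w_1\ge0$, a nonzero $w$ makes an angle of at most $\beta$ with $\mathbf e$. If $w=0$, take $v=\mathbf e$. □

PROOF OF THEOREM 1.3. Padding with zeros, assume that $k$ is a power of two. Put $\beta=\gamma/(6r)$. If $\epsilon>\beta$, separate applications of (A) give (2). So let $\epsilon\le\beta$.

Let $R=\min\{m,\lceil3r^2\ln m\rceil\}$. There are sets $S_1,\dots,S_m\subseteq\{1,\dots,R\}$, none of which is contained in the union of $r-1$ others. If $R=m$, take singletons. Otherwise include each element in each set independently with probability $1/r$. The probability of failure is at most $m^r\exp(-R/(er))<1$.

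Link each $y_\ell$ to a vector $w_\ell$ by Lemma 2.4. Introduce shared variables $(g_j,h_j)\in\mathbf R^k\times\mathbf R$ for $j\le R$, and write

$$w'_\ell=w_\ell-\sum_{j\in S_\ell}g_j,\qquad t'_\ell=(1+\epsilon)t_\ell-\sum_{j\in S_\ell}h_j.$$

Using (A), require that

- each $(g_j,\ h_j/(1+\epsilon))$ satisfy an $\epsilon$-approximation of $\mathbf L^k$;
- each $(2\beta w'_\ell,\ t'_\ell-\mathbf e^Tw'_\ell)$ satisfy a $1$-approximation of $\mathbf L^k$.

The size obeys (2).

Every solution has $\|g_j\|_2\le h_j$ and $\mathbf e^Tw'_\ell+\beta\|w'_\ell\|_2\le t'_\ell$. With $v$ the unit vector that Lemma 2.4 gives for $w_\ell$,

$$\|y_\ell\|_2\le v^Tw_\ell\le\mathbf e^Tw'_\ell+\beta\|w'_\ell\|_2+\sum_{j\in S_\ell}\|g_j\|_2\le(1+\epsilon)t_\ell.$$

Conversely, take a regular tuple, with exceptional set $E$ and $\tau=\max_it_i$. Choose all $w_\ell$ with $\|w_\ell\|_2=\|y_\ell\|_2$. For each $\ell\in E$, pick $j\in S_\ell$ that lies in no $S_{\ell'}$ with $\ell'\in E\setminus\{\ell\}$, and set

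$$(g_j,h_j)=\big(w_\ell,\ (1+\epsilon)\|w_\ell\|_2\big).$$

Set the remaining shared variables to zero. The first requirement holds. The second holds for $\ell\in E$, since $w'_\ell=0$ and $t'_\ell\ge0$.

At most $r$ shared pairs are nonzero. Each has $\|g_j\|_2\le\tau$ and $h_j-\mathbf e^Tg_j\le(\epsilon+\beta)\tau\le2\beta\tau$. So for $\ell\notin E$ we have $\|w'_\ell\|_2\le2r\tau$ and

$$t'_\ell-\mathbf e^Tw'_\ell\ge\gamma\tau-2r\beta\tau=4r\beta\tau\ge2\beta\|w'_\ell\|_2.$$

The second requirement therefore holds for these indices too. □

PROOF OF COROLLARY 1.4. For $m\le n$, use (A). Let $m>n$, and put $\varphi_\ell(x)=c_\ell^Tx-\|A_\ell x-b_\ell\|_2$. If a set $I$ of $n+1$ conic constraints is active at one point, then $(d_\ell)_{\ell\in I}$ lies in the image of the Lipschitz map $(\varphi_\ell)_{\ell\in I}:\mathbf R^n\to\mathbf R^{n+1}$. This image has measure zero.

So for almost every $d$, the $(n+1)$st smallest slack $\varphi_\ell(x)-d_\ell$ is positive on the feasible set. It is continuous, and the feasible set is compact. Hence there is $\gamma\in(0,1]$ such that every feasible $x$ gives an $(n,\gamma)$-regular tuple. Apply Theorem 1.3 and append $Ax\ge b$. □

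**3. Lower bounds.** We first justify the remaining entries of the table.

**PROPOSITION 3.1.** *A system for $\mathbf L^k$ with tolerance $\delta$ has at least $k+1$ inequalities. If $\delta\le\frac14$, $k\ge2$ is a power of two, and the system is a tower of polyhedral approximations of $\mathbf L^2$, then it has at least $O(1)k\ln(1/\delta)$ inequalities.*

PROOF. The projection of the solution set contains no line. So $(y,t)$ vanishes on $\ker\Pi$, and $\Pi$ has rank at least $k+1$.

In a tower, suppose that $(y_1,y_2,1)$ satisfies the first block. Then $y=(y_1,y_2,0,\dots,0)$, $t=1$ extends to a solution of the whole tower. Hence $\|(y_1,y_2)\|_2\le1+\sqrt2\delta$. The same argument shows that all $k/2$ blocks of the first generation are $\sqrt2\delta$-approximations. Apply (B) to each. □

Next we show that the square $r^2$ in (2) is necessary. The proof uses the slack factorization of Yannakakis (1991). The idea of letting other cones block shared inequalities parallels the lower bounds for superimposed codes (D'yachkov and Rykov 1982).

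**PROPOSITION 3.2.** *There is an absolute constant $C_0$ for which the following holds. Let $k\ge2$, $4\le r\le m$ and $L=\ln(1/\epsilon)\ge C_0\ln r$. If a homogeneous system of $q$ inequalities has the two approximation properties of Theorem 1.3 for some $\gamma\in(0,1]$, then*

$$q\ge O(1)\frac{\min\{m,r^2\}\,L}{\ln^3(rL)}.$$

PROOF. We use only tuples in which all $t_\ell=1$, at most $r$ of the $y_\ell$ are unit vectors, and the others are zero. These tuples are regular. Keeping surplus cones at $(0,1)$, we may assume $m\le r^2$. We may also assume $q\le r^2L$. Put $\Lambda=\ln(rL)$.

*Directions.* Let $K=\lceil10\sqrt q\rceil$, and let $D$ be the largest integer with $K^{-2D-2}\ge\epsilon$. For large $C_0$, we have $D\ge1$ and $D\ge O(1)L/\Lambda$. For $v\in\{0,1\}^D$, let $\omega(v)$ be the unit vector at angle $\sum_iv_iK^{-i}$ in a fixed plane. If $v$ and $v'$ first differ at position $i$, then

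$$K^{-2i}/16\le1-\omega(v)^T\omega(v')\le2K^{-2i}. \tag{11}$$

Write the system as $\Pi_j\ge0$, $j\le q$. By Farkas' lemma,

$$(1+\epsilon)t_\ell-\omega(v)^Ty_\ell=\sum_jb_j(\ell,v)\Pi_j,\qquad b_j(\ell,v)\ge0. \tag{12}$$

Ignore unused inequalities, and scale the others so that $\max_{\ell,v}b_j(\ell,v)=1$. Then $\Pi_j\le3$ at every solution extending one of our tuples.

*Blockers.* Draw $\lfloor r/2\rfloor+1$ pairs $(\ell,v)$ uniformly at random, with distinct $\ell$. By symmetry, $b_j$ is strictly largest at the last pair with probability at most $2/r$. We can therefore fix the first $\lfloor r/2\rfloor$ pairs, called *blockers*, so that the expected number of such $j$ is at most $2q/r$.

Call the remaining cones *free*. For a free $\ell$, call $j$ *live at $(\ell,v)$* if $b_j(\ell,v)$ exceeds both $\epsilon$ and all values of $b_j$ at the blockers. Let $\rho_{j\ell}$ be the fraction of strings $v$ for which this holds.

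*Critical inequalities.* For given $j$ and $\ell$, divide the strings at which $j$ is live into at most $2L$ classes, within each of which $b_j(\ell,\cdot)$ varies by a factor of at most $2$. Let $v^i$ be $v$ with bit $i$ flipped. Call $j$ *critical for $(\ell,v,i)$* if it is live at $(\ell,v)$ and no string in the class of $v$ agrees with $v^i$ in the first $i$ positions.

Let $F$ be a class of density $f$, and let $v$ be uniform in $F$. At a critical position, the next bit is determined by the preceding ones. By the chain rule for entropy, the expected number of critical positions is at most $D-\log_2|F|=\log_2(1/f)$. Also,

$$f\log_2(1/f)\le f\log_2(rL)+1/(rL).$$

Summing over the classes, for uniform $v\in\{0,1\}^D$ and $i\in\{1,\dots,D\}$ we get

$$\Pr\{j\text{ is critical for }(\ell,v,i)\}\le\frac{2\Lambda}D\Big(\rho_{j\ell}+\frac1r\Big). \tag{13}$$

For each $j$, order the free cones by decreasing $\max_vb_j(\ell,v)$, and let $\operatorname{rk}_j(\ell)\ge1$ be the position of $\ell$. Now let $\ell$ be a uniform free cone. There are at least $m/2$ free cones and $m\le r^2$, so (13) gives

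$$\mathbf E\,\#\{j\text{ critical}\}\le\frac{6\Lambda q}{rD},\qquad\mathbf E\sum_{j\text{ critical}}\frac1{\operatorname{rk}_j(\ell)}\le O(1)\frac{\Lambda^2q}{mD}.$$

*A contradiction.* Suppose that $q\le c_0mD/\Lambda^2$ for a sufficiently small absolute constant $c_0$. By Markov's inequality, some $(\ell,v,i)$ has fewer than $r/4$ critical indices, and the sum of their reciprocal ranks is less than $1$.

List these indices by increasing rank. The $\nu$th has rank greater than $\nu$, so at least $\nu$ free cones precede $\ell$ in its order. We can therefore assign to the critical indices distinct free cones $\ell_j\ne\ell$ and strings $v^{(j)}$ with $b_j(\ell_j,v^{(j)})\ge b_j(\ell,v)$.

Set $y_\ell=\omega(v^i)$ and $y_{\ell_j}=\omega(v^{(j)})$. For each blocker $(\ell',v')$, set $y_{\ell'}=\omega(v')$. Set all other vectors to zero. At most $1+r/4+r/2\le r$ vectors are nonzero, so this tuple extends to a solution. At that solution we bound each term $b_j(\ell,v)\Pi_j$.

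- If $b_j(\ell,v)\le\epsilon$, the term is at most $3\epsilon$.
- If $j$ is critical, or if $b_j$ is at least as large at a blocker, the term is at most $\epsilon$. This follows from (12) at the assigned pair or at that blocker.
- Otherwise $j$ is live and not critical. Some $v'$ in the class of $v$ then agrees with $v^i$ in the first $i$ positions. By (11) and (12) at $(\ell,v')$, the term is at most $2(\epsilon+2K^{-2i-2})$.

Every term is thus at most $6K^{-2i-2}$. By (11) and (12), their sum is at least $K^{-2i}/16$. Hence $K^2\le96q$, contrary to the choice of $K$. So $q>c_0mD/\Lambda^2$, as required. □

**4. Concluding remarks.** Theorem 1.1 goes beyond (A) when $\ln(1/\epsilon)$ is small compared with $\ln k$. If $\epsilon$ is polynomially small in $k$, applying (A) with accuracy $\epsilon/\sqrt k$ already gives the same order. Theorem 1.3 gains at high accuracy: it improves on separate approximations when $r^2\ln m$ is small compared with $m$ and $\ln(2r/\gamma)$ is small compared with $\ln(1/\epsilon)$.

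The pools and the sets $S_\ell$ were obtained by random choice. They depend only on the parameters in the theorems, so one choice serves all problems with those parameters.

Two gaps remain. We do not know whether the term $k\ln\ln k$ in Corollary 1.2 can be removed. Also, Proposition 3.2 matches the second term of (2) only for bounded $k$, and only up to factors logarithmic in $m$ and $\ln(1/\epsilon)$.

**References**

Balas, E. 1998. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Appl. Math.* **89** 3–44.

Ben-Tal, A., A. Nemirovski. 2001. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26** 193–205.

Berinde, R., A. C. Gilbert, P. Indyk, H. Karloff, M. J. Strauss. 2008. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Proc. 46th Allerton Conf.* 798–805.

Buhrman, H., P. B. Miltersen, J. Radhakrishnan, S. Venkatesh. 2002. Are bitvectors optimal? *SIAM J. Comput.* **31** 1723–1744.

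Cormode, G., S. Muthukrishnan. 2005. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms* **55** 58–75.

D'yachkov, A. G., V. V. Rykov. 1982. Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii* **18**(3) 7–13.

Glineur, F. 2000. Computational experiments with a linear approximation of second-order cone optimization. Technical report, Faculté Polytechnique de Mons.

Kaibel, V., K. Pashkovich. 2011. Constructing extended formulations from reflection relations. *Proc. IPCO 2011*. arXiv:1011.3597.

Kautz, W. H., R. C. Singleton. 1964. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* **10** 363–377.

Kocuk, B. 2021. Rational polyhedral outer-approximations of the second-order cone. *Discrete Optim.* **40**. arXiv:1912.00256.

Vielma, J. P., I. Dunning, J. Huchette, M. Lubin. 2017. Extended formulations in mixed integer conic quadratic programming. *Math. Programming Comput.* **9** 369–418.

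Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43** 441–466.
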